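# Exact Binomial Sampling from Few Digits

Claude

*Autonomous unpublished manuscript*

**Abstract** An exact sampler for the binomial distribution $B(n,p)$ is commonly given access to any binary digit of $p$ that it asks for. We determine, up to an additive constant, how many digits it has to read. For $p\in[1/4,3/4]$, we give an exact sampler that reads $\frac12\log n+\mathcal O(1)$ digits on average and, with probability at least $1-\delta$, at most

$$\tfrac12\log n+\sqrt{2\log(1/\delta)}+\tfrac14\log\log(1/\delta)+\mathcal O(1)$$

digits. The first bound is optimal at every such $p$. The second, including its third term, is optimal at the hardest such $p$ whenever $2^{-cn^2}\le\delta\le1/2$, where $c>0$ is an absolute constant. A sampler that reads the digits in order needs $\log(1/\delta)$ in place of the square root. We also give matching bounds when $p$ may approach $0$ or $1$ and when digits are read in blocks. The sampler runs in $\mathcal O(\log n)$ expected time.

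**Keywords** Binomial distribution · Exact sampling · Probe complexity · Lower bounds

## 1 Introduction

Write $p=(0.a_1a_2\cdots)_2$, and consider an algorithm that knows $n$, has fair random bits, and may look up any digit $a_j$. We call it an *exact sampler* if, for every infinite digit sequence, it halts with probability one and its output $X$ has distribution $B(n,p)$.

The obvious sampler compares $n$ uniform numbers with $p$, digit by digit. The number of digits of $p$ that it reads is the maximum of $n$ geometric variables. This has mean $\log n+\mathcal O(1)$ and $(1-\delta)$-quantile $\log n+\log(1/\delta)+\mathcal O(1)$. Logarithms are binary unless a base is shown.

Farach-Colton and Tsai [7] perform these $n$ comparisons in bulk, with one draw from a fair binomial distribution per digit. Their analysis assumes that any digit of $p$ is available at unit cost, yet their reduction reads the digits in order, and reads as many as the obvious sampler does. We ask how many of these lookups are necessary. The question matters when $p$ is held by another party or its digits are costly to fetch. It also measures how much of a real parameter an exact simulation has to see.

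### 1.1 Previous Work

The reduction of [7] draws from $B(n,p)$ using an expected $\mathcal O(\log n)$ draws from $B(\cdot,1/2)$. Bringmann et al. [3] draw from $B(n,1/2)$ in $\mathcal O(1)$ expected time on a WordRAM with $\Omega(\log n)$-bit words. Other exact samplers with real parameters request approximations of increasing precision [2,6], which amounts to reading a prefix of the digits. Greaves [9] recently generated $B(n,p)$ from three uniform variates, in a model where $p$ is a real register. The number of random bits [11] and the space used by a sampler [4] have also been studied. We know of no earlier work on the number of digits of $p$ that a binomial sampler reads.

For one trial, a single digit is enough. Choose $G\ge1$ with $\Pr[G=j]=2^{-j}$ and return $a_G$ [8,11]. Doing this $n$ times reads as many digits as there are distinct values in a geometric sample, which is $\log n+\mathcal O(1)$ on average [1]. A short calculation (Lemma 6) shows that this method already has a square-root dependence on $\log(1/\delta)$. Its leading term, however, is $\log n$ for every $p$. The smaller quantity $\frac12\log n$ is familiar as the number of digits of $p$ that $n$ trials reveal [15], but rounding $p$ to that precision gives up exactness.

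We borrow three ideas. The first is the acceptance-complement method of Kronmal and Peterson [12], which also underlies [5,9]. The second is the use of nonnegative expansions in $x^i(1-x)^j$, as in Bernoulli factories [10,13]. The third is that a decision tree of small depth has small polynomial degree [14].

### 1.2 Our Results

Divide the digits into consecutive *blocks* of $w\ge1$ digits, and put $b=2^w$. A *probe* returns one block, and $Q$ is the number of distinct blocks probed. Thus $w=1$ counts digits, and larger $w$ counts machine words. For $n\ge2$ and $0<\delta\le1/2$, define

$$\mu=n\min\{p,1-p\},\qquad \Lambda=\frac n{\sqrt{1+\mu}},\qquad t=\sqrt{2\log_b(1/\delta)},$$

$$K(p,\delta)=\log_b\Lambda+t+\tfrac12\log_b\min\{1+t,\,1+\mu\}.$$

All implied constants, and the constant $C$ below, are absolute.

**Theorem 1** *There is an exact sampler such that, for every input $p$, every $w$ and every $\delta$,*

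$$\mathbb E\,Q\le\log_b\Lambda+C\qquad\text{and}\qquad\Pr[Q>K(p,\delta)+C]\le\delta .$$

*The sampler does not depend on $w$ or $\delta$. It takes $\mathcal O(\log n)$ expected time on a WordRAM with $\Omega(\log n)$-bit words and unit-cost access to the digits.*

The mean is optimal at every input, and the tail bound requires skipping digits.

**Theorem 2** *Every exact sampler satisfies $\mathbb E\,Q\ge\log_b\Lambda-C$ at every input. Moreover, at every input, with probability greater than $\delta$ the largest index of a probed block is at least $\log_b\Lambda+\log_b(1/\delta)-C$.*

Our main lower bound applies to samplers that choose their probes adaptively and have unlimited time.

**Theorem 3** *Let $0\le\rho\le1/4$ and $t\le n/1000$. Every exact sampler has an input $p\in[\rho,1/2]$ at which*

$$\Pr[Q\ge K(\rho,\delta)-C]>\delta .$$

*For $\rho=1/4$, this inequality also holds when $p$ is drawn uniformly from $[1/4,1/2]$.*

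The function $K(p,\delta)$ is nonincreasing in $p$ on $[0,1/2]$. Hence, in the range of Theorem 3, the best $(1-\delta)$-quantile of $Q$ that can be guaranteed throughout $[\rho,1-\rho]$ is $K(\rho,\delta)\pm\mathcal O(1)$. The formula in the abstract is the case $w=1$, $\rho=1/4$. Some restriction $t=\mathcal O(n)$ is unavoidable, because $n$ probes always suffice.

The table compares digit counts for $p\in[1/4,3/4]$ and $\delta=n^{-\gamma}$, with $\gamma>0$ fixed, up to additive constants.

| Sampler | Mean | With probability $1-n^{-\gamma}$ |
|---|---|---|
| Reduction of [7] | $\log n$ | $(1+\gamma)\log n$ |
| Any sampler reading a prefix | $\ge\frac12\log n$ | $\ge(\frac12+\gamma)\log n$ |
| Theorem 1 | $\frac12\log n$ | $\le\frac12\log n+\sqrt{2\gamma\log n}+\frac14\log\log n$ |

The probe bounds apply equally to generating all $n$ trials, since the successes form a uniform subset of size $X$. For example, the optimal expected number of digits for an exact random graph $\mathcal G(V,p)$ on $V$ vertices is $\log V\pm\mathcal O(1)$ for $p\in[1/4,3/4]$, and $\frac32\log V\pm\mathcal O(1)$ for $p\in[1/V,2/V]$.

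Unlike Theorem 2, Theorem 3 cannot hold at every input. For most inputs the factor $\sqrt2$ can be removed.

**Theorem 4** *Let $w=1$. There is an exact sampler such that, for $\delta\ge2^{-n}$ and all $p\in[1/4,1/2]$ outside a set of measure $o(1)$,*

$$\Pr\Big[Q>\tfrac12\log n+(1+o(1))\sqrt{\log(1/\delta)}\Big]\le\delta .$$

*Both $o(1)$ terms tend to zero as $\delta\to0$, uniformly in $n$.*

We do not know whether Theorem 4 is tight.

### 1.3 Organization

Section 2 gives two facts about probes. Section 3 constructs the sampler of Theorem 1. Section 4 proves Theorems 2 and 3, and Section 5 proves Theorem 4.

## 2 Preliminaries

We write $q=1-p$ and $(N)_k=N(N-1)\cdots(N-k+1)$. Note that $\delta=b^{-t^2/2}$. Flipping the last digit of block $i$ changes $p$ by $\pm b^{-i}$, and complementing all digits replaces $p$ by $q$.

**Observation 5** *Fix the random bits of a sampler. If its run on some input does not probe block $i$, then changing block $i$ leaves the run unchanged.*

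### 2.1 Coins from Digits

Suppose that $m$ digits have been read, and let $x=(0.a_{m+1}a_{m+2}\cdots)_2$. An *$x$-coin* draws a fresh $G$ with $\Pr[G=j]=2^{-j}$ and returns $a_{m+G}$. For a fixed input, these coins are independent and equal $1$ with probability $x$.

**Lemma 6** *Suppose that a sampler flips $N$ $x$-coins, where $N$ is chosen before any coin is flipped. Let $Z$ be the number of distinct blocks beyond block $\lceil m/w\rceil$ that they probe. Then*

$$\Pr[Z\ge k]\le4\,\mathbb E(N)_k\;b^{-k(k-1)/2}.$$

*Proof* A coin probes block $\lceil m/w\rceil+1+i$ with probability at most $b^{-i}$. If $Z\ge k$, then $k$ different coins probe $k$ different blocks of this form. By the union bound,

$$\Pr[Z\ge k]\le\mathbb E(N)_k\sum_{0\le i_1<\dots<i_k}b^{-i_1-\dots-i_k}=\mathbb E(N)_k\;b^{-k(k-1)/2}\prod_{j=1}^k\frac1{1-b^{-j}} .$$

The product is less than $4$. □

## 3 Exact Sampling with Few Probes

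The sampler reads about $\log\Lambda$ digits in order, and then accesses $p$ only through $x$-coins. For $p$ near $1/2$, the reduction of [7] has about $\sqrt n$ undecided trials at that point. We finish with $\mathcal O(1)$ coins on average. The idea is to pair successes with failures, so that their first-order dependence on $x$ cancels.

### 3.1 Reducing to Nearly Fair Trials

Read $a_1$. If it is $1$, work with the complemented digits and return $n$ minus the result. We may therefore assume that $a_1=0$ and $\mu=np$.

After $m\ge1$ digits have been read, put

$$h=2^{-m-1},\qquad c=(0.a_1\cdots a_m)_2+h,\qquad\alpha=h/c,\qquad\nu=2nc .$$

Then $p=c(1+y)$, where $y=\alpha(2x-1)$. Stop reading at the first $m$ for which

$$\nu\alpha^2\le2^{-13}.\tag{1}$$

**Lemma 7** *At this point, $m\le\log\Lambda+15$ and $2\alpha\nu\le\sqrt{1+\mu}$.*

*Proof* Since $c\ge h$ and $c\ge p/2$, we have $\nu\alpha^2=2nh^2/c\le\min\{2nh,\,4n^2h^2/\mu\}$. Hence (1) holds once $h\le2^{-15}/\Lambda$, by the first bound if $\mu\le1$ and by the second otherwise. This proves the claim about $m$.

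By (1), $\alpha\nu\le\sqrt\nu/64$. Also $c\le p+h$, so $\nu\le2\mu+\alpha\nu$. It follows that $\nu\le\max\{1,4\mu\}$, which gives the second claim. □

Draw $n'\sim B(n,2c)$. This needs no probes, as $2c<1$ is known. It remains to draw $X$ from $B(n',(1+y)/2)$, since $2c\cdot(1+y)/2=p$. If $n'=0$, return $0$.

If $n'\alpha^2>2^{-10}$, use the *direct branch*: draw $N\sim B(n',\alpha)$ and return the sum of $N$ $x$-coins and a variate from $B(n'-N,1/2)$. This is exact because $(1+y)/2=\alpha x+(1-\alpha)/2$.

### 3.2 Pairing Successes with Failures

Now let $n'\ge1$ and $n'\alpha^2\le2^{-10}$, so that $\alpha\le1/32$. For $0\le z\le n'$, put

$$f(z)=\binom{n'}z2^{-n'},\qquad g=\min\{z,n'-z\},\qquad d=|2z-n'| .$$

Let $x_z=x$ if $2z\ge n'$, and $x_z=1-x$ otherwise. The probability of $z$ must be $f(z)(1+y)^z(1-y)^{n'-z}$. We have

$$1+y=1-\alpha+2\alpha x,\qquad1-y=1-\alpha+2\alpha(1-x),\qquad1-y^2=1-\alpha^2+4\alpha^2x(1-x).$$

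So the required probability is

$$f(z)\,(1-\alpha+2\alpha x_z)^d\big(1-\alpha^2+4\alpha^2x(1-x)\big)^g=\sum_{i,j}W(z,i,j)\,x_z^i\,\big(x(1-x)\big)^j,\tag{2}$$

where

$$W(z,i,j)=f(z)\binom di(2\alpha)^i(1-\alpha)^{d-i}\binom gj(4\alpha^2)^j(1-\alpha^2)^{g-j}.$$

These weights are nonnegative and do not depend on $x$. For fixed $z$, they are proportional to the joint distribution of independent variables

$$I\sim B\Big(d,\frac{2\alpha}{1+\alpha}\Big),\qquad J\sim B\Big(g,\frac{4\alpha^2}{1+3\alpha^2}\Big).$$

The weights with $(i,j)\ne(0,0)$ sum to $f(z)R(z)$, where

$$R(z)=(1+\alpha)^d(1+3\alpha^2)^g-(1-\alpha)^d(1-\alpha^2)^g .$$

Let $\beta=32\alpha$, and let $\pi$ be the equal mixture of $B(n',(1+\beta)/2)$ and $B(n',(1-\beta)/2)$.

**Lemma 8** *For every $z$,*

$$f(z)R(z)\le\tfrac18f(z)(1+\alpha)^d(1+30\alpha d)\le\tfrac12\pi(z).$$

*Proof* We have $R(z)=(1+\alpha)^d(1+3\alpha^2)^g\Pr[(I,J)\ne(0,0)]$. The middle factor is less than $3/2$, and the probability is at most $2\alpha d+4\alpha^2g\le2\alpha d+2^{-9}$. This proves the first inequality.

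Since $g\beta^2\le1/2$,

$$\pi(z)=f(z)(1-\beta^2)^g\,\frac{(1+\beta)^d+(1-\beta)^d}2\ge\tfrac14f(z)(1+\beta)^d .$$

The second inequality now follows from $1+\beta\ge(1+\alpha)(1+30\alpha)$. □

The *paired branch* consists of three steps.

1. Draw $z\sim\pi$. With probability $f(z)R(z)/\pi(z)$ go to Step 2. Otherwise go to Step 3.
2. Draw $(I,J)$ repeatedly until $(I,J)\ne(0,0)$. Flip $N=I+2J$ $x$-coins. If they show a prescribed pattern of probability $x_z^I(x(1-x))^J$, return $z$. Otherwise go to Step 3.
3. Return a fresh $z$ with probability proportional to $W(z,0,0)$.

By (2), Step 2 returns $z$ with the required probability minus $W(z,0,0)$. The required probabilities sum to one, so Step 3 is reached with probability exactly $\sum_zW(z,0,0)$, whatever $x$ is. Step 3 therefore supplies the missing mass, and the sampler is exact. By Lemma 8, $\sum_zW(z,0,0)\ge1/2$.

### 3.3 Counting the Probes

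Let $N$ be the number of coins flipped by the whole sampler. In both branches, it is chosen before the first flip.

**Lemma 9** *For every $k\ge1$, $\ \mathbb E(N)_k\le4\big(64\sqrt{\min\{k,1+\mu\}}\big)^k$.*

*Proof* Let $v\ge1$. In the paired branch,

$$\mathbb E[v^N\mid n']\le1+\sum_{z,i,j}W(z,i,j)v^{i+2j}\le1+\sum_zf(z)(1+2\alpha v)^d(1+4\alpha^2v^2)^g.\tag{3}$$

As $d+2g=n'$, this is at most $1+(1+2\alpha v)^{n'}$. The same bound holds in the direct branch. Averaging over $n'$ and using Lemma 7, we get

$$\mathbb E\,v^N\le1+e^{2\alpha\nu v}\le2e^{v\sqrt{1+\mu}}.\tag{4}$$

We also claim that

$$\mathbb E\,v^N\le4e^{v^2}.\tag{5}$$

If $2\alpha v>1$, then $2\alpha\nu v\le4\alpha^2\nu v^2\le v^2$, and (5) follows from the first inequality in (4).

Suppose instead that $2\alpha v\le1$. Since $\sum_zf(z)e^{\theta d}\le2e^{n'\theta^2/2}$, the right side of (3) is at most $1+2e^{4n'\alpha^2v^2}\le1+2e^{v^2}$. By (1), the direct branch requires $n'>8\nu$. Its contribution is therefore at most

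$$\mathbb E\big[2^{n'}\mathbf 1\{n'>8\nu\}\big]\le2^{-8\nu}\,\mathbb E\,4^{n'}\le2^{-8\nu}e^{3\nu}\le1 .$$

This proves (5).

Finally, $(N)_k\le k^kv^N/(v-1)^k$ for $v>1$, by the binomial theorem. Taking $v=1+\sqrt k$ in (5) gives $\mathbb E(N)_k\le4(e^4\sqrt k)^k$. If $k\ge1+\mu$, taking $v=1+k/\sqrt{1+\mu}$ in (4) gives $\mathbb E(N)_k\le2(e^2\sqrt{1+\mu})^k$. □

*Proof of Theorem 1* By Lemma 7, $Q=\lceil m/w\rceil+Z\le\log_b\Lambda+16+Z$. The bound on the mean follows from $Z\le N$ and Lemma 9.

For the tail, put $\eta=\frac12\log_b\min\{1+t,1+\mu\}$, so that $0\le\eta\le\min\{t,\sqrt t\}$. Take $k=\lceil t+\eta\rceil+40$. Then $k\le41(1+t)$, and Lemma 9 gives $\mathbb E(N)_k\le4b^{k(\eta+9)}$. By Lemma 6,

$$\Pr[Z\ge k]\le16\,b^{-k(k-2\eta-19)/2}.$$

We have $k(k-2\eta-19)\ge(t+\eta+40)(t-\eta+21)\ge t^2+840$. Thus $\Pr[Z\ge k]\le\delta$, as required.

It remains to bound the time. Every binomial variate used has a known rational success rate with $\mathcal O(\log n)$-bit numerator and denominator. Each therefore costs $\mathcal O(\log n)$ expected time by [3,7]. The expected number of draws of $(I,J)$ is

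$$\sum_zf(z)(1+\alpha)^d(1+3\alpha^2)^g=\mathcal O(1).$$

For Step 3, draw $z\sim B(n',1/2)$ and keep it with probability $(1-\alpha)^d(1-\alpha^2)^g$. At most two attempts are needed on average.

Consider this acceptance probability and the one in Step 1. In the latter, cancel $f(z)$ and divide the numerator and denominator by $(1+\beta)^d$. Then every power that occurs is at most $2$, and the denominator is at least $1/4$. Repeated squaring gives both probabilities to $j\log n$ bits in $\mathcal O(j^2\log n)$ time. A comparison with a lazily generated uniform number needs more precision than this with probability $\mathcal O(n^{-j})$. Each test thus takes $\mathcal O(\log n)$ expected time. □

## 4 Lower Bounds

Throughout this section we fix an arbitrary exact sampler.

### 4.1 Changing One Block

*Proof of Theorem 2* By symmetry, assume $p\le1/2$. Let $\varepsilon=b^{-i}$ and $\xi=\Lambda\varepsilon$, and let $p'=p\pm\varepsilon$ result from flipping the last digit of block $i$. By Observation 5, block $i$ is probed with probability at least the total variation distance $\tau$ between $B(n,p)$ and $B(n,p')$.

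If $\xi\ge1$, then $\mu+n\varepsilon\le2\xi(1+\mu)$. Writing $q'=1-p'$, we obtain

$$1-\tau\le\big(\sqrt{pp'}+\sqrt{qq'}\big)^n\le\exp\Big(-\frac{(n\varepsilon)^2}{8(\mu+n\varepsilon)}\Big)\le e^{-\xi/16}.$$

Among the blocks $i\le\log_b\Lambda$, the expected number not probed is therefore at most $\sum_{j\ge0}e^{-2^j/16}<4$. This proves the bound on the mean. By Markov's inequality, it also gives

$$\Pr[Q\ge\log_b\Lambda-13]\ge2/3.\tag{6}$$

If $\xi\le1$, put $\theta=1/(4\sqrt{1+\mu})$ and $\zeta=e^{\mathrm i\theta}-1$. The characteristic functions of the two distributions at $\theta$ differ by

$$(1+p\zeta)^n\big((1+u)^n-1\big),\qquad u=\frac{\pm\varepsilon\zeta}{1+p\zeta}.$$

Since $1-p\theta^2\le|1+p\zeta|^2\le1$, the first factor has modulus at least $1/2$, and $\xi/8\le n|u|\le1/2$. The second factor then has modulus at least $n|u|/2$. Hence $\tau\ge\xi/64$.

If $\log_b(1/\delta)\le8$, the second assertion follows from (6). Otherwise take $i=\lfloor\log_b(\Lambda/\delta)\rfloor-7$, which we may assume is positive. Then $128\delta\le\xi\le1$, so block $i$ is probed with probability at least $2\delta$. □

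### 4.2 An Event with Alternating Derivatives

To force many probes in the same run, we use a mixed difference of high order. We need an event whose probability has large derivatives of constant sign, so that nothing cancels in that difference. Outputs about $\sqrt k$ standard deviations below the mean have this property up to order $k$. This factor $\sqrt k$ is the source of the third term of $K$.

**Lemma 10** *Let $P_z(p)=\binom nzp^zq^{n-z}$, where $0\le z\le n$. Suppose that $0<p\le1/2$, $k\ge1$ and $D=np-z\ge2\sqrt{knp}$. Then*

$$(-1)^jP_z^{(j)}(p)\ge\Big(\frac D{2p}\Big)^jP_z(p)\qquad\text{for }0\le j\le k .$$

*Proof* The polynomial $\Gamma(u)=P_z(p-u)/P_z(p)$ satisfies

$$(p-u)(q+u)\Gamma'(u)=(D-nu)\Gamma(u).$$

Write $\Gamma_j=\Gamma^{(j)}(0)$. Differentiating $j$ times gives the classical Krawtchouk recurrence

$$pq\,\Gamma_{j+1}=\big(D+(q-p)j\big)\Gamma_j-j(n-j+1)\Gamma_{j-1},$$

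with $\Gamma_0=1$ and $\Gamma_1=D/(pq)$. Suppose that $1\le j<k$ and $\Gamma_j\ge\frac D{2pq}\Gamma_{j-1}>0$. Then the subtracted term is at most $2knpq\,\Gamma_j/D\le D\Gamma_j/2$. Hence $\Gamma_{j+1}\ge\frac D{2pq}\Gamma_j$, and the lemma follows by induction. □

**Lemma 11** *Let $k\ge2$, $M\ge81k$, $r=\sqrt{kM}$ and $\lambda=nk/(2r)$. Let $p_0\le1/2$ satisfy $M\le np_0\le2M$. Put*

$$E=[np_0-9r,\;np_0-3r],\qquad F(p)=\Pr[B(n,p)\in E].$$

*Then:*

*(i) $(-1)^jF^{(j)}(p)\ge\lambda^jF(p)$ for $0\le j\le k$ and $p_0\le p\le1/2$;*

*(ii) $F(p)\ge\frac14e^{-128k}$ for $p_0\le p\le\min\{p_0+k/\lambda,\,1/2\}$;*

*(iii) $F(p)\le e^{-\lambda|p-p_0|/2}$ for all $p\in[0,1]$ with $\lambda|p-p_0|\ge9k$.*

*Proof* (i) The function $u-2\sqrt{ku}$ increases for $u\ge k$, and $3r\ge2\sqrt{knp_0}$. So Lemma 10 applies to every integer $z\in E$. For these $z$,

$$\frac D{2p}=\frac n2\Big(1-\frac z{np}\Big)\ge\frac n2\cdot\frac{3r}{2M}\ge\lambda .$$

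Summing over $z$ proves (i).

(ii) Let $p'=p_0-6r/n$. By Chebyshev's inequality, $F(p')\ge1-2M/(9r^2)\ge1/2$. Applying the Cauchy–Schwarz inequality to the likelihood ratio gives

$$\tfrac14\le F(p')^2\le F(p)\Big(1+\frac{(p-p')^2}{pq}\Big)^n .$$

Here $n(p-p')\le8r$ and $npq\ge M/2$, so the last factor is at most $e^{128k}$.

(iii) Put $\xi=\lambda|p-p_0|$ and $\Delta=n|p-p_0|=2r\xi/k$. Then $\Delta\ge18r$, so $E$ lies at distance at least $\Delta/2$ from $np$. Also $np\le2M+\Delta$, $\Delta\ge18\xi$ and $\Delta^2\ge36M\xi$. By the Chernoff bound,

$$F(p)\le2\exp\Big(-\frac{\Delta^2}{16M+10\Delta}\Big)\le2e^{-\xi}\le e^{-\xi/2}.\qquad\square$$

### 4.3 Changing Many Blocks

*Proof of Theorem 3* Let $C_1$ be a large absolute integer constant. If $t\le C_1$, then $\log_b\Lambda\ge K(\rho,\delta)-\mathcal O(1)$ for every $p\in[\rho,2\rho]$, and (6) proves both assertions.

Assume $t>C_1$, and put $k=2\lceil t\rceil\le3t$. Let $\rho'$ be the least power of two that is at least $\max\{\rho,81k/n\}$. Since $t\le n/1000$, we have $\rho'\le1/4$. Let $M=n\rho'$, define $\lambda$ as in Lemma 11, and put

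$$\ell=\lfloor\log_b\lambda\rfloor,\qquad s=\lfloor t\rfloor-C_1 .$$

From $M\le2\max\{n\rho,81k\}$ we get $\lambda\ge\frac n{26}\min\{1,\sqrt{(1+t)/(1+n\rho)}\}$. Therefore

$$\ell+s\ge K(\rho,\delta)-\mathcal O(1).$$

Let $T$ be the set $\{2,\dots,\ell+s\}$ without the index of the block that contains the single $1$ of $\rho'$. Define

$$S=\{i\in T:i>\ell+s-k\},\qquad H=\{i\in T:i<\ell+s-k\}.$$

Then $|S|\le k$ and $|S\cup H|\ge\ell+s-3$. It suffices to find an input distribution on $[\rho,1/2]$ under which all of $S\cup H$ is probed with probability at least $2\delta$.

**The input distribution.** Draw a number uniformly from $[\rho',2\rho')$, and replace the last digit of each block in $S$ by a fresh fair bit. The result lies in $[\rho',1/2]$. If $\rho=1/4$, it is uniform on $[1/4,1/2]$.

Condition on all digits other than these $|S|$ bits. The input is then

$$p_A=p_0+\sum_{i\in A}b^{-i}$$

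for a uniformly random $A\subseteq S$, where $p_0\in[\rho',2\rho']$ is fixed. Take $E$ and $F$ from Lemma 11, and write $\Pr_A$ for probabilities on input $p_A$.

**The blocks in $S$.** Fix the random bits of the sampler. If the run on $p_A$ misses some block of $S$, toggle the membership in $A$ of the least such block. By Observation 5, this pairs $A$ with a set of opposite parity that has the same run. These pairs cancel in an alternating sum. Averaging over the random bits, we get

$$\sum_{A\subseteq S}(-1)^{|A|}F(p_A)=\sum_{A\subseteq S}(-1)^{|A|}\Pr\nolimits_A[X\in E,\ \text{all of }S\text{ is probed}].\tag{7}$$

The left side equals

$$\int_{\prod_{i\in S}[0,b^{-i}]}(-1)^{|S|}F^{(|S|)}\Big(p_0+\sum_{i\in S}u_i\Big)\,du .$$

By Lemma 11(i), the integrand is nonnegative. Restrict the integral to the region where every $u_i\le1/\lambda$. Parts (i) and (ii) show that it is at least

$$\tfrac14e^{-128k}\prod_{i\in S}\min\{1,\lambda b^{-i}\}\ge\tfrac14e^{-128k}\,b^{-s(s+1)/2}.$$

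We have $s(s+1)\le t^2-C_1t$ and $k\le3t$. For large $C_1$, equation (7) therefore implies

$$\mathbb E_A\Pr\nolimits_A[X\in E,\ \text{all of }S\text{ is probed}]\ge\tfrac14\,2^{-k}e^{-128k}\,b^{C_1t/2}\,\delta\ge3\delta.\tag{8}$$

**The blocks in $H$.** Let $i\in H$. Every index in $S$ is at least $i+2$, so $0\le p_A-p_0\le b^{-i}/2$. Flipping the last digit of block $i$ in $p_A$ thus gives a number at distance at least $b^{-i}/2$ from $p_0$. Moreover,

$$\lambda b^{-i}/2\ge b^{k-s+1}/2\ge b^t\ge9k .$$

By Observation 5 and Lemma 11(iii),

$$\Pr\nolimits_A[X\in E,\ \text{block }i\text{ is not probed}]\le e^{-\lambda b^{-i}/4}.$$

The sum of these bounds over $i\in H$ is at most $2e^{-b^t/2}\le b^{-t^2/2}=\delta$. Subtracting this from (8) shows that all of $S\cup H$ is probed with probability at least $2\delta$. This holds for every value of the digits on which we conditioned. □

## 5 Fewer Probes for Most Inputs

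We now change the paired branch so that, with at most two exceptions, all digits read by its coins have the same value. In a typical input, equal digits are twice as far apart as consecutive digits on average, and this doubles the exponent in Lemma 6.

*Proof of Theorem 4* Since $x(1-x)=x_z-x_z^2$, the last factor on the left of (2) equals

$$(1-\alpha^2+4\alpha^2x_z-4\alpha^2x_z^2)^g .$$

Multiply this out without collecting terms. Each nonconstant term has the form $\pm\omega x_z^j$ with $\omega>0$, and the weights $\omega$ sum to $(1+7\alpha^2)^g-(1-\alpha^2)^g\le5n'\alpha^2$. Rewrite each negative term as $\omega(1-x_z^j)-\omega$, and move $-\omega$ into the constant term. The constant term remains in $[1-6n'\alpha^2,1]$, so it is positive.

Now multiply by the expansion of $f(z)(1-\alpha+2\alpha x_z)^d$. This expresses the required probability of $z$ as a positive constant plus a nonnegative combination of terms $x_z^ix_z^j$ and $x_z^i(1-x_z^j)$. The total weight of the nonconstant terms is at most

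$$f(z)(1+\alpha)^d(2\alpha d+5n'\alpha^2)\le\tfrac18f(z)(1+\alpha)^d(1+30\alpha d)\le\tfrac12\pi(z),$$

by Lemma 8. So we can proceed as in Section 3.2. Select at most one nonconstant term, each with probability equal to its weight, and test it with coins. If no test succeeds, return a value with probability proportional to its constant term. The same argument shows that this sampler is exact.

A term is tested by evaluating two conjunctions, of $i$ and of $j$ coins. Stop each conjunction at its first failure. Then all but at most two of the digits read by these coins have the same value.

Let $N=i+j$ be the number of coins planned, with $N=0$ if no term is selected or the paired branch is not used. In the paired branch, as in (3),

$$\mathbb E[2^N\mid n']\le1+\sum_zf(z)(1+4\alpha)^d(1+24\alpha^2)^g=\mathcal O(1).$$

Hence $\mathbb E(N)_k=\mathcal O(k!)$.

For $v\in\{0,1\}$, let $j_1<j_2<\cdots$ be the indices $j\ge1$ with $a_{m+j}=v$, and put $\sigma_v=j_1+\dots+j_k$. Since $j_{i'}-j_i\ge i'-i$ for $i'\ge i$, the sum in the proof of Lemma 6 shows that

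$$\sum_{i_1<\dots<i_k}2^{-j_{i_1}-\dots-j_{i_k}}\le4\cdot2^{-\sigma_v}.$$

By the union bound used there, the paired branch reads at least $k+2$ new digits with probability

$$\mathcal O(k!)\,\big(2^{-\sigma_0}+2^{-\sigma_1}\big).\tag{9}$$

Let $p$ be uniform on $[1/4,1/2]$. The index $m\ge2$ is a stopping time for the digits, so the later digits are independent fair bits. Each $\sigma_v$ then has mean $k(k+1)$ and variance $\mathcal O(k^3)$. By Chebyshev's inequality, both are at least $k^2-k^{7/4}$ outside a set of inputs of measure $\mathcal O(k^{-1/2})$. Outside this set, (9) is at most $\delta/2$ for some $k=(1+o(1))\sqrt{\log(1/\delta)}$ that depends only on $\delta$.

Finally, $\nu\ge np\ge n/4$, so the direct branch has probability at most

$$\Pr[n'>8\nu]\le2^{-8\nu}e^{\nu}\le e^{-n}.$$

For small $\delta\ge2^{-n}$, this is at most $\delta/2$. Since $m\le\frac12\log n+\mathcal O(1)$ by Lemma 7, the theorem follows. □
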